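# The Optimal Error of Learning a Function from Noisy Samples, for Every Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function from a known class $F$ is to be reconstructed from its values at $N$ random points, perturbed by noise of level $\delta\ge 0$. We determine the smallest possible *generalization error*, in the worst case over the sampling distribution, for every bounded convex class. Up to absolute constants, it is half the diagonal of the largest axis-parallel box that fits into the set of possible data vectors.

The result holds in $L_p$ for all $1\le p<\infty$, loses no logarithmic factor, and includes exact data. The optimal order is attained without knowledge of the distribution or the noise level. The main tool is an extension of Haussler's inequality for conditional variances from binary to real vectors. For $d$-variate functions of bounded Hardy–Krause variation and $N\ge d$, the optimal $L_2$-error has order $\delta+\sqrt{d/N}$.

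*Key words:* Learning theory, Optimal recovery, Shattering, Discrepancy, Hardy–Krause variation.

*2020 MSC:* 68Q32, 41A46, 62G08, 94A20

## 1 Introduction

Hofinger and Pillichshammer [1] asked how many random samples are needed to bring the generalization error down to the noise level $\delta$. For balls in $H^s([0,1]^d)$ with $s\ge d$, they showed by a Koksma–Hlawka inequality that $\delta^{-4}$ points suffice. With more smoothness and a positive density, $\delta^{-2}$ points suffice. Their constants depend on $d$, and they give no lower bounds. In this work we determine the optimal error itself, for an arbitrary convex constraint on the unknown function.

Let $\Omega$ be a measurable space, and let $F$ be a nonempty, convex and uniformly bounded class of measurable real functions on $\Omega$. The problem reads

$$
\begin{gathered}
\text{From the values } y_i=f(x_i)+\xi_i,\quad i=1,\dots,N,\quad\text{of some } f\in F,\\
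\text{construct an approximation } \hat f \text{ to } f \text{ on } \Omega .
\end{gathered}\tag{1}
$$

Throughout, $1\le p<\infty$ and $N\ge2$. We write $|y|_p=(\sum_i|y_i|^p)^{1/p}$, and $\|y\|_N=N^{-1/p}|y|_p$ for $y\in\mathbb R^N$. For $\omega=(x_1,\dots,x_N)\in\Omega^N$, with repetitions allowed, put $f(\omega)=(f(x_1),\dots,f(x_N))$.

**Assumption 1 (with parameter $\delta$)** *The points $x_1,\dots,x_N$ have a common distribution $\rho$. Each $x_i$ is independent of the family $(x_j,\xi_j)_{j\ne i}$, and*

$$
\mathbb E\,\|\xi\|_N^p\le\delta^p. \tag{2}
$$

**Remark 2** The errors need not be centered, bounded, identically distributed or independent of each other. Any errors $\xi_i=g_i(x_i,\zeta)$ that satisfy (2) are allowed, where $\zeta$ is a random element independent of the i.i.d. points. This covers fixed error sequences, Gaussian noise, rounding and model errors. Unlike in [1], the error at one point may not depend on the positions of the *other* points. Section 5 shows that this condition cannot simply be dropped.

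The optimal generalization error is

$$
e_N(F,\delta)=\inf_{\hat f}\ \sup\ \Big(\mathbb E\,\|f-\hat f\|_{L_p(\rho)}^p\Big)^{1/p}.
$$

The infimum is over all methods for which $\hat f(x)$ is jointly measurable in the data and $x$. The supremum is over all $f\in F$, all $\rho$ and all errors that satisfy Assumption 1.

To describe this quantity, let

$$
\operatorname{dist}_\omega(y)=\inf_{f\in F}\|y-f(\omega)\|_N,\qquad y\in\mathbb R^N .
$$

We assume that this is measurable in $\omega$ for each $y$. That is automatic if $\Omega$ is countable, or if $F$ consists of continuous functions on a subset of $\mathbb R^d$. The closed convex set $\{\operatorname{dist}_\omega\le\delta\}$ consists of the data vectors that are compatible with $F$ at noise level $\delta$. We define the *box radius* by

$$
\begin{aligned}
\Delta(\omega,\delta)&=\sup\Big\{\|a\|_N:\ a\ge0,\ \prod_{i=1}^N[t_i-a_i,t_i+a_i]\subset\{\operatorname{dist}_\omega\le\delta\}\text{ for some }t\Big\},\\
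\Delta_N(F,\delta)&=\sup_{\omega\in\Omega^N}\Delta(\omega,\delta).
\end{aligned}\tag{3}
$$

The sides of the box may have different lengths, and some may be zero.

Put $r(F)=\frac12\sup\{|f(x)-g(x)|:f,g\in F,\ x\in\Omega\}$. Our main result, Theorem 9 below, states that

$$
\tfrac1{16}\,\Delta_N(F,\delta)\ \le\ e_N(F,\delta)\ \le\ C\,\Delta_N(F,\delta),\qquad 0\le\delta\le r(F),
$$

where $C$ is an absolute constant. For larger $\delta$ the error lies between $r(F)$ and $2r(F)$.

For binary functions and exact data, a result of this precision is classical. Apart from trivial cases, the optimal probability of error has the order of the Vapnik–Chervonenkis (VC) dimension divided by $N$ [2,3]. For real functions, the fat-shattering dimension decides whether learning from noisy data is possible at all [4,5]. It also gives error bounds [6], and it is closely tied to coordinate projections of convex bodies [7].

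The closest works on exact data are [8] and [9]. Attias, Hanneke, Kalavasis, Karbasi and Velegkas [8] characterize learnability and give nearly matching bounds for the probability that the error exceeds a threshold $\gamma$. Høgsgaard, Larsen and Zou [9] bound this probability by $O(d_\gamma/N)$, where $d_\gamma$ is the $\gamma$-graph dimension. Integration over $\gamma$ then gives $L_p$-bounds. These dimensions consider one scale at a time. They do not record which scales can be used *simultaneously*, and Example 14 shows that this changes the order of the error.

For noisy data, Srebro, Sridharan and Tewari [10] bound the squared error essentially by $\delta^2+R_N^2\log^3N$, where $R_N$ is the worst-case Rademacher complexity. As in [1], the bound is a sum of a noise term and a complexity term. Proposition 15 shows that no bound of this form can be sharp for all classes. To our knowledge, the order of $e_N(F,\delta)$ for general convex classes was not known even for $\delta=0$.

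The paper is organized in four further sections. Section 2 proves an inequality for leave-one-out prediction, and Section 3 derives the main theorem from it. In Section 4 we estimate the box radius by a discrepancy and treat examples. Section 5 lists open questions.

## 2 A Leave-One-Out Estimate for Real Vectors

In this section all random variables take finitely many values, and no convexity is needed. We write $y_{-i}$ for the vector $y$ without its $i$-th coordinate, and $y_A$ for its restriction to an index set $A$. Shannon entropy, with natural logarithms, is denoted by $H$.

A set $U\subset\mathbb R^n$ *shatters* a vector $a\in[0,\infty)^n$ if there is $t\in\mathbb R^n$ such that for every $\sigma\in\{\pm1\}^n$ some $y\in U$ satisfies

$$
\sigma_i(y_i-t_i)\ge a_i\qquad\text{for all } i\text{ with }a_i>0 .
$$

Let $V(U)$ be the supremum of $|a|_p^p$ over all vectors shattered by $U$. For a finite set $W\subset\mathbb R^n$, we call $\varphi:W\to[0,\infty)$ a *gauge* if

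$$
V(U)\le\max_{y\in U}\varphi(y)\qquad\text{for all nonempty }U\subset W. \tag{4}
$$

The constant $V(W)$ is a gauge. Nonconstant gauges will account for unbounded noise of unknown level.

For a real random variable $Z$, a random variable $X$ and a random vector $Y$, define

$$
R(Z\mid X)=\min_\psi\mathbb E|Z-\psi(X)|^p,\qquad \Lambda(Y)=\sum_{i=1}^nR(Y_i\mid Y_{-i}).
$$

Our goal is to bound $\Lambda(Y)$ by a multiple of $\mathbb E\varphi(Y)$.

We begin with a weighted entropy version of Pajor's lemma [11], which says that a family of sets shatters at least as many sets as it has members. The induction is modelled on the usual proof of that lemma. It is essential that the light coordinates come first.

**Lemma 3** *Let $0<v_1\le\dots\le v_m$ and $c:\{0,1\}^m\to[0,\infty]$. Suppose that for every $S\subset\{1,\dots,m\}$ there is a pattern $\alpha\in\{0,1\}^S$ such that*

$$
c(b)\ge\sum_{i\in S}v_i\qquad\text{whenever }b_S=\alpha .
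$$

*Then every random vector $\beta$ in $\{0,1\}^m$ and every $0<\varepsilon<1$ satisfy*

$$
\sum_{i=1}^m v_i\,H(\beta_i\mid\beta_1,\dots,\beta_{i-1})\le\log(1/\varepsilon)\,\mathbb E\,c(\beta)+\varepsilon\sum_{i=1}^mv_i .
$$

**PROOF.** For $g:\{0,1\}^m\to[0,\infty)$, let $g_0,g_1$ be the functions obtained by fixing the first coordinate. Define $[g]=g$ if $m=0$, and otherwise

$$
[g]=\big([g_0]^{1/v_1}+[g_1]^{1/v_1}\big)^{v_1},
$$

where $[g_0]$ and $[g_1]$ are formed with $v_2,\dots,v_m$. This quantity is monotone in $g$.

We first show that for $0<v\le v_1$, and for all $v>0$ if $m=0$,

$$
[g]^{1/v}+[h]^{1/v}\le[g\vee h]^{1/v}+[g\wedge h]^{1/v}. \tag{5}
$$

Here $\vee$ and $\wedge$ denote the pointwise maximum and minimum. For $m=0$ there is equality. For $m\ge1$ and $v=v_1$, add the inequalities for $(g_0,h_0)$ and $(g_1,h_1)$. They hold by induction, since $v_1$ is at most the next weight. To pass to $v<v_1$, use the following consequence of convexity with $q=v_1/v$: if $s_1,\dots,s_4\ge0$, $\max(s_1,s_2)\le s_3$ and $s_1+s_2\le s_3+s_4$, then $s_1^q+s_2^q\le s_3^q+s_4^q$ for $q\ge1$.

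Next, identify sets with their indicator vectors and put

$$
g^*(S)=\min_{\alpha\in\{0,1\}^S}\ \max_{b:\,b_S=\alpha}g(b).
$$

Then $(g^*)_0\ge (g_0)^*\vee (g_1)^*$ and $(g^*)_1=(g_0)^*\wedge (g_1)^*$. Induction and (5) give

$$
[g]^{1/v_1}\le[(g_0)^*]^{1/v_1}+[(g_1)^*]^{1/v_1}\le[g^*]^{1/v_1}. \tag{6}
$$

Finally, Jensen's inequality gives $H(\beta_1)+\mathbb E\,u(\beta_1)\le\log(e^{u(0)}+e^{u(1)})$ for any function $u$. We apply this with $u(k)=v_1^{-1}\log[g_k]$ and use induction conditionally on $\beta_1$. The result is

$$
\sum_iv_i\,H(\beta_i\mid\beta_1,\dots,\beta_{i-1})+\mathbb E\log g(\beta)\le\log[g]. \tag{7}
$$

We may assume $\mathbb E\,c(\beta)<\infty$. Take $g=\varepsilon^{c}$. By hypothesis $g^*(S)\le\prod_{i\in S}\varepsilon^{v_i}$, so $[g^*]\le\prod_i(1+\varepsilon)^{v_i}$. The claim follows from (6) and (7). □

The next proposition is the main step. If the coordinates of $Y$ are hard to predict, then many of them can be changed one at a time without changing the law of $Y$. We make such changes in order of increasing size. This produces entropy in the order that Lemma 3 requires.

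**Proposition 4** *There is an absolute constant $C_0$ such that, for every finite $W\subset\mathbb R^n$, every gauge $\varphi$ on $W$ and every random vector $Y$ in $W$,*

$$
\Lambda(Y)\le\tfrac14\,\mathbb E|Y|_p^p+C_0^p\,\mathbb E\varphi(Y).
$$

**PROOF.** Let $\mu$ be the law of $Y$, and put $M=\mathbb E|Y|_p^p$.

*Step 1: Levels.* A number $s\neq0$ has *level* $j\in\mathbb Z$ if $2^j\le|s|<2^{j+1}$. Put $w_j=2^{jp}$. A pair $(s,s')$ is a *descent of level $j$* if

$$
s\text{ has level }j,\qquad |s'|\le|s|,\qquad|s-s'|\ge|s|/16 .
$$

In this case $\operatorname{sgn}(s)(s-s')\ge|s|/16$. The pair is a *move of level $j$* if $(s,s')$ or $(s',s)$ is a descent of level $j$.

Let $\tilde Y_i$ be a conditionally independent copy of $Y_i$ given $Y_{-i}$, and set

$$
m_j=\sum_i\mathbb P\big[(Y_i,\tilde Y_i)\text{ is a descent of level }j\big].
$$

The variable $\tilde Y_i$ is a randomized prediction of $Y_i$ from $Y_{-i}$, and the pair $(Y_i,\tilde Y_i)$ is exchangeable. Therefore

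$$
\Lambda(Y)\le2\sum_i\mathbb E\Big[|Y_i-\tilde Y_i|^p\,\mathbf 1_{\{|\tilde Y_i|\le|Y_i|\}}\Big]\le 2\cdot16^{-p}M+2\cdot4^p\sum_jw_jm_j .
$$

Only finitely many levels occur among the coordinates of points of $W$. Let $J$ consist of the even ones or the odd ones, whichever contribute more to the last sum. Then

$$
\Lambda(Y)\le\tfrac18M+4^{p+1}Q,\qquad Q:=\sum_{j\in J}w_jm_j . \tag{8}
$$

For $j<l$ in $J$ we have $w_j\le w_l/4$.

*Step 2: A stationary process.* Put $\eta=e^{-12}$. Starting from $Y$, run one *stage* for each $j\in J$, in increasing order. In stage $j$, treat the coordinates $i=1,\dots,n$ in turn as follows.

- Toss a new independent coin with success probability $\eta$.
- On success, draw a proposal for coordinate $i$ from its conditional law under $\mu$, given the current values of the other coordinates.
- Accept the proposal if and only if the old value and the proposal form a move of level $j$.

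The acceptance condition is symmetric, so each step is reversible with respect to $\mu$. Hence the state always has law $\mu$. In particular, so does the final state $Y'$. The expected number of descents performed in stage $j$ is $\eta m_j$, and the expected number of moves is at most $2\eta m_j$.

Moves before stage $j$ involve only numbers of modulus less than $2^j$. Consequently, a coordinate that descends in stage $j$ has not moved before, and its initial value has level $j$.

Call a coordinate *spoiled* as soon as it makes a move that is not a descent. Let $P$ be the set of coordinates that are spoiled at the end. Let $G_j$ be the set of coordinates outside $P$ that descend in stage $j$.

A coordinate that descends in stage $j$ can be spoiled only in a stage $l>j$. Charge its weight $w_j\le w_l/4$ to the move that spoils it. No move is charged twice, so

$$
\sum_{j\in J}w_j\,\mathbb E|G_j|\ge\eta Q-\sum_{l\in J}2\eta m_l\frac{w_l}4=\frac{\eta Q}2 . \tag{9}
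$$

We have to discard the spoiled coordinates, but the set $P$ may reveal too much about the process. We therefore discard half of the other coordinates as well. After the process has ended, let $T$ be a uniformly random subset of $\{1,\dots,n\}\setminus P$. Put $A_j=G_j\cap T$ and

$$
\mathcal E=\sum_{j\in J}w_j\,H\big(A_j\mid (A_l)_{l<j},\,T,\,Y\big).
$$

*Step 3: A lower bound for $\mathcal E$.* Let $\mathcal H_j$ be the history of the process before stage $j$, including $Y$. Let $P_j$ be the set of coordinates spoiled before stage $j$. Since $T\cap P=\emptyset$, the set $A_l$ consists of all elements of $T$ that descend in stage $l$. For $l<j$ it is therefore determined by $\mathcal H_j$ and $T$. Hence

$$
\begin{aligned}
H\big(A_j\mid(A_l)_{l<j},T,Y\big)&\ge H(A_j\mid\mathcal H_j,T)\\
&=H(A_j\mid\mathcal H_j)+H(T\mid A_j,\mathcal H_j)-H(T\mid\mathcal H_j).
\end{aligned}\tag{10}
$$

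The event $A_j=A$ requires a success in stage $j$ for every $i\in A$. Thus $\mathbb P[A_j=A\mid\mathcal H_j]\le\eta^{|A|}$, and

$$
H(A_j\mid\mathcal H_j)\ge\log(1/\eta)\,\mathbb E|A_j|=6\,\mathbb E|G_j| .
$$

Since $T$ avoids $P_j$, we have

$$
H(T\mid\mathcal H_j)\le\log2\cdot\mathbb E\big(n-|P_j|\big).
$$

Given $A_j$ and the entire process, the set $T\setminus G_j$ is uniform among the subsets of the complement of $P\cup G_j$. So

$$
H(T\mid A_j,\mathcal H_j)\ge\log2\cdot\mathbb E\big(n-|P|-|G_j|\big).
$$

The sets $P\setminus P_j$ and $G_j$ are disjoint, and each of their elements moves in some stage $l\ge j$. The right-hand side of (10) is therefore at least

$$
6\,\mathbb E|G_j|-2\eta\log2\sum_{l\in J,\ l\ge j}m_l .
$$

Multiply by $w_j$ and sum over $j\in J$. Using (9) and $\sum_{j\in J,\,j\le l}w_j\le\frac43w_l$, we obtain

$$
\mathcal E\ge\big(3-\tfrac83\log2\big)\eta Q\ge\eta Q. \tag{11}
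$$

*Step 4: An upper bound for $\mathcal E$.* Condition on $(Y,T)$. Let $I$ be the set of $i\in T$ for which the level of $Y_i$ lies in $J$, ordered by increasing level. For $i\in I$ with $Y_i$ of level $j$, put $v_i=w_j$ and $\beta_i=\mathbf 1_{\{i\in A_j\}}$. Note that $v_i\le|Y_i|^p$.

Say that $y\in W$ *realizes* $b\in\{0,1\}^I$ if, for all $i\in I$,

$$
y_i=Y_i\ \text{ when }b_i=0,\qquad\operatorname{sgn}(Y_i)(Y_i-y_i)\ge|Y_i|/16\ \text{ when }b_i=1 .
$$

A coordinate in $T$ either never moves, or makes exactly one move, which is a descent. Hence $Y'$ realizes $\beta$. Define

$$
c(b)=32^p\min\{\varphi(y):y\in W\text{ realizes }b\},\qquad\min\emptyset=\infty .
$$

Then $c(\beta)\le32^p\varphi(Y')$.

The function $c$ satisfies the hypothesis of Lemma 3. Otherwise there is $S\subset I$ such that every pattern on $S$ has an extension realized by a point $y$ with $\varphi(y)<32^{-p}\sum_{i\in S}v_i$. With $t_i=\frac{31}{32}Y_i$, these points shatter the vector $a$ that equals $|Y_i|/32$ on $S$ and zero elsewhere. Since $|a|_p^p\ge32^{-p}\sum_{i\in S}v_i$, this contradicts (4).

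Apply Lemma 3, combine the terms of each level by the chain rule, and average over $(Y,T)$. Because $Y'$ has law $\mu$, we get

$$
\mathcal E\le32^p\log(1/\varepsilon)\,\mathbb E\varphi(Y)+\varepsilon M. \tag{12}
$$

Choose $\varepsilon=\eta\,4^{-p-1}/8$. Then (8), (11) and (12) yield

$$
\Lambda(Y)\le\tfrac14M+4^{p+1}\,32^p\,e^{12}\big(12+(2p+5)\log2\big)\,\mathbb E\varphi(Y).
$$

The last coefficient is at most $C_0^p$ for an absolute constant $C_0$. □

The term $\mathbb E|Y|_p^p$ can be removed by a bootstrapping argument. We reveal some of the coordinates and use them to center the others.

**Theorem 5** *There is an absolute constant $C_1$ such that, for every finite $W\subset\mathbb R^n$, every gauge $\varphi$ on $W$ and every random vector $Y$ in $W$,*

$$
\sum_{i=1}^nR(Y_i\mid Y_{-i})\le C_1^p\,\mathbb E\varphi(Y).
$$

**PROOF.** Gauges are preserved by passing to subsets and by translations. They also pass to the projection of $W$ onto an index set $B$, by $\varphi_B(z)=\min\{\varphi(y):y_B=z\}$. To check (4) for $\varphi_B$, lift each $z$ to a minimizer. Clearly $\varphi_B(Y_B)\le\varphi(Y)$.

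Let $A$ and $B$ be disjoint index sets. Condition on $Y_A$, and subtract from each $Y_i$, $i\in B$, its best prediction from $Y_A$. Apply Proposition 4 to the resulting vector in $\mathbb R^B$ and average over $Y_A$. This gives

$$
\sum_{i\in B}R\big(Y_i\mid Y_{(A\cup B)\setminus\{i\}}\big)\le\frac14\sum_{i\in B}R(Y_i\mid Y_A)+C_0^p\,\mathbb E\varphi(Y). \tag{13}
$$

For $0\le k<n$, let $r_k$ be the average of $R(Y_i\mid Y_A)$ over all pairs with $|A|=k$ and $i\notin A$. Choose $m\in\{1,\dots,n\}$ to maximize $m\,r_{m-1}$, and put $k=\lfloor m/2\rfloor$. Maximality gives

$$
r_k\le\frac m{k+1}\,r_{m-1}\le2r_{m-1}.
$$

Now average (13) over all disjoint $A,B$ with $|A|=k$ and $|B|=m-k$. We find

$$
(m-k)\,r_{m-1}\le\tfrac12(m-k)\,r_{m-1}+C_0^p\,\mathbb E\varphi(Y).
$$

Since $m-k\ge m/2$, it follows that $\Lambda(Y)=n\,r_{n-1}\le m\,r_{m-1}\le4C_0^p\,\mathbb E\varphi(Y)$. □

**Remark 6** For $p=2$ and the constant gauge, Theorem 5 reads

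$$
\sum_{i=1}^n\mathbb E\operatorname{Var}(Y_i\mid Y_{-i})\le C_1^2\,V(W).
$$

If $W\subset\{0,1\}^n$, then $4V(W)$ is the VC dimension of $W$. Up to the constant, this special case is Haussler's inequality [12].

## 3 Determining the Generalization Error

We now turn Theorem 5 into a learning method. The passage from leave-one-out prediction to generalization follows the idea of the one-inclusion algorithm [2]. We need some elementary properties of the box radius.

**Lemma 7** *For each $\omega$, the function $s\mapsto\Delta(\omega,s)$ is nondecreasing and continuous at $0$. Moreover,*

$$
s\le\Delta(\omega,s)\le s+r(F),\qquad\Delta(\omega,\lambda s)\le\lambda\,\Delta(\omega,s)\quad\text{for }\lambda\ge1. \tag{14}
$$

**PROOF.** Monotonicity is clear. Fix $f_0\in F$. The cube with center $f_0(\omega)$ and half-side $s$ gives the first inequality. The triangle inequality for two opposite vertices of a box gives the second.

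The function $\operatorname{dist}_\omega$ is convex and vanishes at $f_0(\omega)$. Shrinking a box towards this point by the factor $1/\lambda$ gives the third inequality.

Finally, let $s_k\to0$. Any sequence of boxes contained in $\{\operatorname{dist}_\omega\le s_k\}$ is bounded, so a subsequence converges to a box contained in $\{\operatorname{dist}_\omega=0\}$. This proves continuity at $0$. □

Let $\Delta^*(\omega,s)$ be the maximum of $\Delta(\omega',s)$ over the finitely many $\omega'\in\Omega^N$ whose entries are taken from $\omega$. Lemma 7 also holds for $\Delta^*$. Monotonicity and (14) also hold for $\Delta_N(F,\cdot)$.

A *predictor* is a map of the form $\psi(y)=(\psi_1(y_{-1}),\dots,\psi_N(y_{-N}))$.

**Proposition 8** *Let $\omega\in\Omega^N$, and let $W\subset\mathbb R^N$ be finite. There is a predictor $\psi$ with*

$$
\|y-\psi(y)\|_N\le6C_1\,\Delta^*\big(\omega,\operatorname{dist}_\omega(y)\big)\qquad\text{for all }y\in W.
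$$

**PROOF.** Put $\varphi(y)=N\,2^p\,\Delta^*(\omega,\operatorname{dist}_\omega(y))^p$. We claim that $\varphi$ is a gauge on every slice $\{y\in W:y_A=z\}$ with $|A|\ge N/2$.

Let a subset $U$ of such a slice shatter $a$, with center $t$. Put $s=\max_U\operatorname{dist}_\omega$ and $S=\{i:a_i>0\}$. Then $S\cap A=\emptyset$. For each $u\in\mathbb R^S$, some $y\in U$ satisfies

$$
\sum_{i\in S}u_i(y_i-t_i)\ge\sum_{i\in S}|u_i|a_i .
$$

By separation, the projection of $\operatorname{conv}U$ onto $S$ contains $\prod_{i\in S}[t_i-a_i,t_i+a_i]$.

Since $2|A|\ge N$, there is a list of $N$ indices that uses each element of $S$ once, each element of $A$ at most twice, and no other index. Let $\omega'$ and $y'$ denote $\omega$ and $y$ read along this list. Then $\operatorname{dist}_{\omega'}(y')\le2s$ for all $y\in\operatorname{conv}U$. The coordinates that come from $A$ are constant on $\operatorname{conv}U$. So $\{\operatorname{dist}_{\omega'}\le2s\}$ contains a box whose nonzero half-sides are the $a_i$, $i\in S$. By (14),

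$$
|a|_p^p\le N\,\Delta^*(\omega,2s)^p\le\max_U\varphi .
$$

This proves the claim.

Split $\{1,\dots,N\}$ into at most three sets of size at most $N/2$. Let $Y$ be a random vector in $W$. For each of the three sets, condition on the coordinates outside it and apply Theorem 5. Averaging and adding the results gives $\Lambda(Y)\le3C_1^p\,\mathbb E\varphi(Y)$. In other words,

$$
\max_\mu\ \min_\psi\ \sum_{y\in W}\mu(y)\Big(|y-\psi(y)|_p^p-3C_1^p\varphi(y)\Big)\le0,
$$

where $\mu$ ranges over the probability measures on $W$.

The finitely many relevant values of $\psi$ may be restricted to a compact interval. The expression is continuous, linear in $\mu$ and convex in $\psi$. By the minimax theorem for compact convex sets [13], the maximum and minimum can be exchanged. Thus a single $\psi$ satisfies $|y-\psi(y)|_p^p\le3C_1^p\varphi(y)$ for all $y\in W$. □

We can now prove the main result.

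**Theorem 9** *There is an absolute constant $C$ such that, for every class $F$ as in Section 1, all $1\le p<\infty$, all $N\ge2$ and all $0\le\delta\le r(F)$,*

$$
\tfrac1{16}\,\Delta_N(F,\delta)\le e_N(F,\delta)\le C\,\Delta_N(F,\delta).
$$

*Moreover, for each $\tau>0$ there is one method, independent of $\rho$ and $\delta$, such that*

$$
\Big(\mathbb E\,\|f-\hat f\|^p_{L_p(\rho)}\Big)^{1/p}\le C\,\Delta_N(F,\delta)+2\tau \tag{15}
$$

*for all $f\in F$ and all $\delta\ge0$, whenever Assumption 1 holds with parameter $\delta$.*

**PROOF.** *Construction of the method.* Let $L$ be an integer with $|f|\le L$ for all $f\in F$. Put $\Gamma_k=2^{-k}\mathbb Z\cap[-L,L]$. Let $q_k$ map each real number to a nearest point of $\Gamma_k$, with ties resolved downwards. We apply it to vectors coordinatewise.

A *rule* is a pair $(k,\psi)$, where $2^{-k}\le\tau$ and $\psi$ is a predictor on $\Gamma_k^N$ with rational values. There are countably many rules, and we enumerate them. A rule *fits* $\omega$ if

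$$
\|y-\psi(y)\|_N\le12C_1\,\Delta_N\big(F,(\operatorname{dist}_\omega(y)-2^{-k})_+\big)+\tau\qquad\text{for all }y\in\Gamma_k^N. \tag{16}
$$

For every $\omega$ some rule fits. Indeed, $s\le2\max((s-\varepsilon)_+,\varepsilon)$, so Lemma 7 gives

$$
\Delta^*(\omega,s)\le2\Delta^*\big(\omega,(s-\varepsilon)_+\big)+2\big(\Delta^*(\omega,\varepsilon)-\Delta^*(\omega,0)\big).
$$

The last term tends to zero with $\varepsilon$. It suffices to take $\varepsilon=2^{-k}$ small, apply Proposition 8 to $W=\Gamma_k^N$, and approximate the values of the predictor by rationals.

Let $(k,\psi)$ be the first rule that fits $\omega$. It depends measurably on $\omega$, because (16) consists of finitely many measurable conditions. Put $\Psi_i(\omega,y_{-i})=\psi_i(q_k(y_{-i}))$. Write $\omega^{i,x}$ for $\omega$ with its $i$-th entry replaced by $x$. The method is

$$
\hat f(x)=\frac1N\sum_{i=1}^N\Psi_i\big(\omega^{i,x},y_{-i}\big).
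$$

*The upper bound.* Let $y=f(\omega)+\xi$ and $s=\|\xi\|_N$. Then $\|q_k(y)-f(\omega)\|_N\le s+2^{-k}$. By (16) and (14), the vector $\Psi=(\Psi_i(\omega,y_{-i}))_i$ satisfies

$$
\|\Psi-f(\omega)\|_N\le(12C_1+1)\,\Delta_N(F,s)+2\tau. \tag{17}
$$

The point $x_i$ has law $\rho$ and is independent of $(x_j,y_j)_{j\ne i}$. Together with Jensen's inequality, this gives

$$
\begin{aligned}
\mathbb E\,\|\hat f-f\|_{L_p(\rho)}^p&\le\frac1N\sum_{i=1}^N\mathbb E\int_\Omega\big|\Psi_i(\omega^{i,x},y_{-i})-f(x)\big|^p\,\mathrm d\rho(x)\\
&=\mathbb E\,\|\Psi-f(\omega)\|_N^p .
\end{aligned}
$$

If $\delta=0$, then $s=0$ almost surely. If $\delta>0$, then $\Delta_N(F,s)\le(1+s/\delta)\Delta_N(F,\delta)$ by (14). In both cases (17), (2) and Minkowski's inequality yield (15) with $C=24C_1+2$. Letting $\tau\to0$ proves the upper bound for $e_N(F,\delta)$.

*The lower bound.* We use the standard argument with unobserved points (cf. [3]). Let $\omega=(z_1,\dots,z_N)$, and suppose that $\{\operatorname{dist}_\omega\le\delta\}$ contains a box with half-sides $a_i$. This set is the closure of the convex set

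$$
K=\{f(\omega)+u:\ f\in F,\ \|u\|_N\le\delta\}.
$$

Shrinking the box by the factor $1/2$ towards a relative interior point of $K$ moves it into $K$. Hence there are $t\in\mathbb R^N$ and functions $f_\sigma\in F$, $\sigma\in\{\pm1\}^N$, with

$$
\|y^\sigma-f_\sigma(\omega)\|_N\le\delta,\qquad y^\sigma_m:=t_m+\sigma_ma_m/2 .
$$

Let $\kappa_1,\dots,\kappa_N$ be independent and uniform on $\{1,\dots,N\}$. For the target $f_\sigma$, supply the data $x_i=z_{\kappa_i}$ and $y_i=y^\sigma_{\kappa_i}$. Assumption 1 holds, with $\rho$ the empirical measure of $\omega$.

Now choose $\sigma$ uniformly at random. Each index $m$ is missed by all $\kappa_i$ with probability $(1-1/N)^N\ge1/4$. On this event the data are independent of $\sigma_m$. Since $|u-\alpha|^p+|u+\alpha|^p\ge2|\alpha|^p$, every method satisfies

$$
\mathbb E\,\|\hat f(\omega)-y^\sigma\|_N^p\ge\tfrac14\,\|a/2\|_N^p .
$$

Apply Minkowski's inequality and take the supremum over all boxes and all $\omega$. We obtain

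$$
e_N(F,\delta)\ge\tfrac18\,\Delta_N(F,\delta)-\delta. \tag{18}
$$

It remains to show that $e_N(F,\delta)\ge\delta$. Let $0\le s<\delta\le r(F)$. By convexity there are $f,g\in F$ and $x\in\Omega$ with $f(x)-g(x)=2s$. Let $\rho$ be the point mass at $x$, and let all measurements equal $(f(x)+g(x))/2$. These data are admissible for both $f$ and $g$, so the error is at least $s$ for one of them. Thus $e_N(F,\delta)\ge\delta$. Adding this to (18) completes the proof. □

**Remark 10 (Discussion)** Theorem 9 gives a necessary and sufficient condition for learning at the noise level. As $\delta\to0$, a sample size $N(\delta)$ permits the error $O(\delta)$, uniformly in $\rho$, if and only if $\Delta_{N(\delta)}(F,\delta)=O(\delta)$.

The lower bound uses i.i.d. pairs $(x_i,\xi_i)$, and it remains valid for methods that are told $\rho$ and $\delta$. So this knowledge improves the worst-case error by at most a constant factor. Our constant $C$ is large, the method is not efficient, and its output need not lie in $F$.

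## 4 Evaluating the Box Radius

By Theorem 9, error bounds reduce to a deterministic question about boxes. We first answer it for classes of the kind studied in [1]. We then show why simpler quantities cannot replace the box radius.

### A Koksma–Hlawka Type Estimate

In this subsection $p=2$. Define the weighted combinatorial discrepancy of $F$ by

$$
D_N(F)=\sup_{\omega\in\Omega^N}\ \sup_{\|v\|_N\le1}\ \min_{\sigma\in\{\pm1\}^N}\ \sup_{f\in F}\Big|\frac1N\sum_{i=1}^N\sigma_iv_if(x_i)\Big| .
$$

**Proposition 11** *If $F=-F$, then $\Delta_N(F,\delta)\le\delta+D_N(F)$. Consequently,*

$$
e_N(F,\delta)\le C\big(\delta+D_N(F)\big).
$$

**PROOF.** Suppose that the symmetric convex set $\{\operatorname{dist}_\omega\le\delta\}$ contains a box with half-sides $a\ne0$. Then it also contains the same box centered at the origin. Put $v=a/\|a\|_N$. For every $\sigma$, the vertex $(\sigma_ia_i)_i$ lies within distance $\delta$ of $\{f(\omega):f\in F\}$. By the Cauchy–Schwarz inequality,

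$$
\|a\|_N=\frac1N\sum_i\sigma_iv_i\cdot\sigma_ia_i\le\delta+\sup_{f\in F}\frac1N\sum_i\sigma_iv_if(x_i).
$$

Take the minimum over $\sigma$, and then use (15). □

In [1] a discrepancy bounds the *square* of the error. Here a discrepancy bounds the error itself. Moreover, the best signs may be used, although the sample is random.

We apply this to two classes on $\Omega=[0,1]^d$.

- $F_{\mathrm{HK}}$ consists of the Borel functions with $|f(1,\dots,1)|+V_{\mathrm{HK}}(f)\le1$. Here $V_{\mathrm{HK}}$ is the Hardy–Krause variation anchored at $(1,\dots,1)$; see [14].
- $F_\Phi$ consists of the networks $\sum_kc_k\Phi(w_k\cdot x+b_k)$ with $\sum_k|c_k|\le1$ and arbitrary $w_k\in\mathbb R^d$, $b_k\in\mathbb R$. The activation function $\Phi$ is continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$.

**Theorem 12** *There are absolute constants $c',C'>0$ such that, for $F\in\{F_{\mathrm{HK}},F_\Phi\}$, all $d\ge1$, all $N\ge2$ and all $0\le\delta\le1$,*

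$$
c'\Big(\delta+\sqrt{\min(1,d/N)}\Big)\le e_N(F,\delta)\le C'\Big(\delta+\sqrt{\min(1,d/N)}\Big).
$$

**PROOF.** Every indicator $\chi_{[0,t]}$ belongs to $F_{\mathrm{HK}}$. Conversely, take a product grid that contains $\omega$ and $(1,\dots,1)$. On this grid, each $f\in F_{\mathrm{HK}}$ equals $\sum_tc_t\chi_{[0,t]}$, where $t$ runs over the grid. Up to sign, $c_t$ is the mixed forward difference of $f$ at $t$ in the variables with $t_j<1$. The definition of the variation gives $\sum_t|c_t|\le1$.

Thus the restriction of $F_{\mathrm{HK}}$ to $\omega$ is the absolutely convex hull of the restricted indicators. It depends only on the order relations among the coordinates of the points and $0,1$. So the measurability condition holds.

Each function $\Phi(w\cdot x+b)$ is the average over $u\in(0,1)$ of the indicators of $\{\Phi(w\cdot x+b)>u\}$. These sets are half-spaces, possibly empty or all of $\mathbb R^d$. In both cases $r(F)=1$.

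Anchored boxes have VC dimension $d$, and half-spaces have VC dimension $d+1$. For a family $\mathcal C$ of VC dimension $k\ge1$ and uniform random signs, one has

$$
\mathbb E_\sigma\sup_{E\in\mathcal C}\Big|\sum_i\sigma_iv_i\chi_E(x_i)\Big|\le C_2\sqrt k\,|v|_2
$$

with an absolute constant $C_2$. This is Dudley's entropy bound combined with Haussler's covering bound for the probability weights $v_i^2/|v|_2^2$; see [15, Corollary 2.2.8 and Theorem 2.6.4]. Hence $D_N(F)\le C_2\sqrt{(d+1)/N}$. Proposition 11, (14) and Theorem 9 give the upper bound.

For the lower bound, put $k=\min(d,N)$. Let $\omega$ consist of the first $k$ unit vectors and $N-k$ copies of the origin. The functions $\chi_{[0,t]}$ with $t\in\{0,1\}^d$ show that $\{\operatorname{dist}_\omega=0\}$ contains $[0,1]^k\times\{1\}^{N-k}$ when $F=F_{\mathrm{HK}}$. The functions $\Phi(\lambda(t\cdot x-\frac12))$ with $\lambda\to\infty$ show that it contains $[0,1]^k\times\{0\}^{N-k}$ when $F=F_\Phi$. So $\Delta_N(F,\delta)\ge\max(\delta,\frac12\sqrt{k/N})$, and Theorem 9 applies. □

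**Remark 13** For small $\delta$, order $d\,\delta^{-2}$ samples are therefore necessary and sufficient to reach the noise level. This is also the number of points that suffices for star discrepancy $\delta$ by [16].

An arbitrary function of bounded variation that fits the data does not achieve the optimal order. Take $d=1$, uniform $\rho$, $f=0$ and exact data. Half the indicator of the largest gap in the sample lies in $F_{\mathrm{HK}}$ and fits the data. Its mean squared error has order $(\log N)/N$.

For the unit ball of a reproducing kernel Hilbert space with $K(x,x)\le\kappa^2$, random signs give $D_N\le\kappa/\sqrt N$. We thus recover the familiar order $\delta+N^{-1/2}$. In particular, order $\delta^{-2}$ samples suffice for balls in $H^s([0,1]^d)$, for every $s>d/2$ and every $\rho$.

### Two Limitations of Simpler Quantities

The fat-shattering dimension at scale $\gamma$ is the largest number of points on which $F$ shatters the constant vector $(\gamma,\dots,\gamma)$. Thus it records cubes, whereas (3) records boxes.

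**Example 14** Let $\Omega=\{0,1,2,\dots\}$. Among the functions with $f(0)=0$, consider

$$
F_1=\Big\{f:\sum_{k\ge1}|f(k)|^p\le1\Big\},\qquad F_2=\big\{f:|f(k)|^p\le1/k\text{ for all }k\ge1\big\}.
$$

Both classes have fat-shattering dimension $\lfloor\gamma^{-p}\rfloor$ at every scale $\gamma$. For $\delta=0$, a repeated point forces the corresponding sides of a box to vanish. It follows that

$$
\Delta_N(F_1,0)^p=\frac1N,\qquad\Delta_N(F_2,0)^p=\frac1N\sum_{k=1}^N\frac1k .
$$

So the fat-shattering dimensions do not determine the order of $e_N(F,0)$.

One might also expect that $e_N(F,\delta)$ always has order $\delta+e_N(F,0)$. This is false.

**Proposition 15** *Let $p=2$. For every integer $J\ge1$ there are a finite set $\Omega$, a bounded symmetric convex class $F$ and a sample size $N$ such that, with $\delta=N^{-1/2}\le r(F)$,*

$$
\Delta_N(F,0)\le\sqrt{14}\,\delta,\qquad\Delta_N(F,\delta)\ge\sqrt J\,\delta .
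$$

**PROOF.** Let $\Omega$ be the disjoint union of sets $\Omega_1,\dots,\Omega_J$, and write $\Omega_{<k}=\bigcup_{l<k}\Omega_l$. We take $|\Omega_1|=4J^2$ and $\Omega_k=\{\pm1\}^{\Omega_{<k}}$ for $k\ge2$. Put $N=|\Omega|$, and $\nu(x)=1/|\Omega_k|$ for $x\in\Omega_k$. For $u:\Omega\to\mathbb R$, define $Lu=0$ on $\Omega_1$ and

$$
(Lu)(\theta)=\sum_{x\in\Omega_{<k}}\nu(x)\theta(x)u(x),\qquad\theta\in\Omega_k,\ k\ge2 .
$$

Let $K=\{u:|u-Lu|\le1\text{ on }\Omega\}$ and $F=\{\sqrt\nu\,u:u\in K\}$.

Write $\|u\|_{(k)}^2=\sum_{\Omega_k}\nu u^2$. Orthogonality of the signs gives

$$
\|Lu\|_{(k)}^2=\sum_{\Omega_{<k}}\nu^2u^2\le\frac1{4J^2}\sum_{l<k}\|u\|_{(l)}^2 .
$$

By induction on $k$, every $u\in K$ satisfies $\|Lu\|_{(k)}^2\le1/J$ and $\|u\|_{(k)}\le2$. In particular,

$$
\sum_\Omega\nu\,(Lu)^2\le1. \tag{19}
$$

For every sign vector $\sigma$, the triangular system $u-Lu=\sigma$ has a solution, which lies in $K$. Hence $r(F)\ge|\Omega_1|^{-1/2}\ge\delta$. Let $\omega$ list all points of $\Omega$. By (19), the centered box with half-sides $\sqrt{\nu(x)}$ lies in $\{\operatorname{dist}_\omega\le\delta\}$. Since $\sum_\Omega\nu=J$, the second inequality follows.

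For the first inequality, take any box in (3) at noise level zero. We may center it, and its nonzero sides belong to distinct points. Let $S$ be the set of these points, and write the half-sides as $\sqrt{\nu(x)}\,c(x)$. The projection of $K$ onto $S$ then contains $\prod_{x\in S}[-c(x),c(x)]$.

Put $c'=\min(c,1)$. Some $u\in K$ equals $c$ on $S$, and so $c\le c'+|Lu|$ on $S$. By (19),

$$
\sum_S\nu c^2\le2\sum_S\nu c'+2. \tag{20}
$$

Let $k$ be the largest index for which $S$ contains at least a fraction $1/J$ of $\Omega_k$, and let $k=0$ if there is none. The sets $\Omega_l$ with $l\ge k$ contribute at most $2$ to $\sum_S\nu c'$. We show that the remaining part $m=\sum_{S\cap\Omega_{<k}}\nu c'$ is at most $4$. We may assume $k\ge2$.

Fix the signs on $\Omega_{<k}\setminus S$ so that $S$ contains at least a fraction $1/J$ of the resulting subcube of $\Omega_k$. Choose $\theta\in S$ in this subcube. For uniform $\theta'$ in the subcube, the sum

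$$
Z(\theta')=\sum_{x:\,\theta'(x)\ne\theta(x)}\nu(x)c'(x)
$$

has mean $m/2$ and variance at most $1/(16J)$. By Chebyshev's inequality, some $\theta'\in S$ in the subcube has $Z(\theta')\ge m/2-1$.

There is $u\in K$ that equals $c'\theta$ on $S\cap\Omega_{<k}$ and vanishes on $S\cap\Omega_k$. For this $u$,

$$
2Z(\theta')=(Lu)(\theta)-(Lu)(\theta')\le2 .
$$

Thus $m\le4$, and (20) gives $\sum_S\nu c^2\le14$. □

Fix a constant $C''$ and suppose that $e_N(F,\delta)\le C''\delta+R_N(F)$ for all $\delta$. For the classes just constructed, Theorem 9 forces $R_N(F)/e_N(F,0)\to\infty$ as $J\to\infty$. This is why the noise level has to enter the definition of the box radius.

## 5 Outlook

The independence condition in Assumption 1 is needed when the noise is bounded in mean. Let $p=2$, $\Omega=\{0,1\}$ and $F=\{f:|f(1)|\le1,\ f(0)=f(1)/N\}$. For each $\omega$, the vectors $f(\omega)$ lie on a line whose Euclidean unit direction $u$ satisfies $1-u_i^2\ge1/(3N)$ for all $i$. Averaging the squared distance to this line over the vertices of a centered box gives $\Delta_N(F,\delta)^2\le3N\delta^2$.

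Now let $\rho$ be uniform and $f(1)=\pm1$, and let the noise set all data to zero exactly when every $x_i$ equals $0$. Then (2) holds with $\delta^2=2^{-N}N^{-2}$. Yet every method has mean squared error at least $2^{-N-1}=N^2\delta^2/2$ for one of the two targets. We do not know whether the upper bound of Theorem 9 survives for errors that depend on all points but satisfy $\|\xi\|_N\le\delta$ surely.

Our results concern the worst sampling distribution. For a fixed distribution the error can be much smaller, and it would be interesting to find the corresponding geometric quantity.

Finally, our method solves a very large convex program for each evaluation point. It remains to be seen which classes admit a practical method of the same accuracy, for instance one based on the greedy or Tikhonov schemes considered in [1].
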